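\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,latexsym,parskip}
\usepackage[margin=26mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Non-stagnant gas networks at low Mach number:\\
an integrator followed by a fading memory system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report derives an input--output representation of the semilinear isothermal gas model, with inertia and pressure dependent quadratic friction. The network may contain loops and constant-ratio compressors. The trajectories are assumed to remain in an envelope where pressures and flows are bounded above and away from zero. The Mach number must lie below a non-explicit threshold, which depends only on the network and on the relative ranges of pressure, flow and friction. First, the initial state is shown to be forgotten exponentially fast, except for its linepack, under loads that may be large and arbitrarily fast. Next, the flow-driven network is written as one integrator followed by an operator with fading memory. For Lipschitz loads this gives lumped models with $n$ delays whose error, after a transient, is $O(1/n)$ for all time. Finally, a uniform pipe is shown to need only subsonic, non-stagnant flow, while a line with one change of diameter can be unstable under periodic loads.
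\end{abstract}

\section{Introduction}
This report asks whether a nonlinear gas network can be represented by an input--output model that stays valid for all time. Lopes dos Santos et al.\ \cite{source} approximate a linearised pipeline by a transfer function built from an integrator and delays, with leak detection and network control in view. Their Remark 1 suggests that the integrator survives in a cascade decomposition of the nonlinear model. The integrator itself expresses conservation of mass. The real question is whether the remaining block has \emph{fading memory} in the sense of Boyd and Chua \cite{BC}. Without it, the same loads can produce persistently different pressures.

We prove that it does, on every connected network, for trajectories that stay in a non-stagnant operating envelope with small enough Mach number (Theorems \ref{th:inc} and \ref{th:cascade}). The pressure drops may be of order one, the friction level is arbitrary, and the loads need only be measurable. Under the same hypotheses we obtain a unique attracting response to periodic loads, lumped models that are accurate for all time, and a guaranteed leak estimate. The restriction on the Mach number cannot be omitted (Theorem \ref{th:hill}). We do not compute the threshold, and staying in the envelope is a hypothesis, not a conclusion.

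The closest earlier results avoid either the inertia or the dependence of friction on pressure. Without inertia the model preserves order; Misra, Vuffray and Zlotnik \cite{MVZ} prove this and observe numerically that it fails for fast transients with inertia. With inertia, exponential convergence to steady states is known for linear friction \cite{EK} and for monotone friction that depends on the flow alone \cite{EKL}. The observer of Gugat, Giesselmann and Kunkel \cite{GGK} concerns a different semilinear model, in which friction dissipates the energy of the difference of two solutions. For the model of \cite{source} that energy can grow. Relative energy estimates \cite{EG} have constants that increase with the time horizon, and \cite{Baker} studies linearised networks. Zuyev and Benner \cite{ZB} construct periodic solutions of the present model on one pipe under a contraction condition, and leave networks for future work.

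The main difficulty arises at high friction. With fast loads, the difference of two solutions solves a system whose coefficients oscillate, so one cannot simply drop the inertia and pass to the limit in them. We keep only one pointwise inequality in the limit and show that it forces decay. The tools are classical: a modified energy as in \cite{EK}, compensated compactness as in \cite{MM}, and Moser's logarithmic test function \cite{Moser}.

\section{State-space model}
The network is a finite connected graph. Pipe $e$ is an interval $(0,\ell_e)$ with cross-section $A_e$, and $L=\sum_e\ell_e$. An integral without limits is taken over all pipes, and $\|\cdot\|$ is the $L^2$ norm. We multiply time by the speed of sound $c$ and mass flow by $c/A_e$. Model (1) of \cite{source}, with state $w=(p,q)$, then reads
\begin{equation}\label{model}
p_t+q_x=0,\qquad q_t+p_x=-\lambda_e\frac{q|q|}{p}.
\end{equation}
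Here $\lambda_e$ is the friction factor divided by twice the diameter, and $q/p$ is the Mach number. At each node $\nu$,
\begin{equation}\label{nodes}
p_e(\nu,t)=\mu_{e\nu}\,p_\nu(t),\qquad \sum_e n_{e\nu}A_e\,q_e(\nu,t)=d_\nu(t),
\end{equation}
where $n_{e\nu}=1$ if $e$ starts at $\nu$ and $n_{e\nu}=-1$ if it ends there. The constants $\mu_{e\nu}>0$ are compression ratios; they equal $1$ where there is no compressor.

The input $u$ consists of the pressures $p_\nu$ on a set $D$ of nodes and the injections $d_\nu$ at the other nodes. In the setting of \cite{source}, $D=\emptyset$. The linepack $m=\int Ap$ is then the output of an integrator,
\begin{equation}\label{integrator}
\dot m=\sum_\nu d_\nu .
\end{equation}
If $D\ne\emptyset$, all terms, arguments and conditions involving $m$ are to be omitted from the theorems and corollaries below.

Solutions are understood along characteristics. The invariants $p\pm q$ travel with speed $\pm1$, and \eqref{nodes} gives the outgoing ones as linear functions of $u$ and of the incoming ones $I_e=p_e-n_{e\nu}q_e$. Indeed $p_\nu=(d_\nu+\sum A_eI_e)/\sum A_e\mu_{e\nu}$. Picard iteration on short time steps gives the following standard fact (compare \cite[Appendix A]{BaCo} and \cite[Section 3]{GGK}).

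\begin{itemize}
\item[(W)] Replace the friction term by a measurable function of $(x,t,p,q)$ that is uniformly Lipschitz in $(p,q)$ and square integrable at $p=q=0$. Then $L^2$ initial states and inputs give a unique solution in $C([0,T];L^2)$. The solution and its traces in $L^2(0,T)$ are Lipschitz functions of the initial state, the input and an additive $L^2$ source. The constants depend on the friction term only through its Lipschitz constant. For bounded data the same estimates hold in $L^\infty$.
\end{itemize}

A \emph{trajectory} is a bounded solution of \eqref{model}--\eqref{nodes} with $p$ bounded away from zero. The model is homogeneous, so we may take the lowest admissible pressure to be $1$. Orient the pipes along the flow and define, for $\kappa>1$ and $M>0$,
\[
\cK=\{1\le p\le\kappa,\ M/\kappa\le q\le M\},\qquad
\cK'=\{1\le p\le\kappa,\ |q|\le M\}.
\]
Our hypothesis is the following.
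\begin{itemize}
\item[(H)] For some $\lambda>0$, all pipes satisfy $\lambda\le\lambda_e\le\kappa\lambda$. Some trajectory has values in $\cK$ for all $t\ge0$.
\end{itemize}
We put $\alpha=\lambda M$; it plays the role of the damping $\alpha$ of \cite{source}.

The \emph{saturated model} is obtained by replacing $\lambda_eq|q|/p$ in \eqref{model} with
\begin{equation}\label{sat}
\lambda_e\left(\hat q^{\,2}/\hat p+M(q-\hat q)\right),
\end{equation}
where $(\hat p,\hat q)$ is the point of $\cK$ nearest to $(p,q)$. It agrees with \eqref{model} on $\cK$, and by (W) it has global solutions for all data.

\section{Stability analysis of the difference system}
Appendix \ref{app:change} shows that the difference of two solutions with the same input satisfies, in suitable variables,
\begin{equation}\label{lin}
hy_t+z_x=0,\qquad z_t/h+y_x=f:=-az+by .
\end{equation}
At the nodes $y$ is continuous, $y=0$ on $D$, and $\sum_en_{e\nu}z_e(\nu)=0$ for $\nu\notin D$. The function $h(x)$ is Lipschitz on each pipe, $a(x,t)$ and $b(x,t)$ are measurable, and
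\begin{equation}\label{bounds}
\Lambda^{-1}\le h\le\Lambda,\quad |h_x|\le\Lambda,\quad
\alpha/\Lambda\le a\le\Lambda\alpha,\quad |b|\le\Lambda\min(1,\alpha M).
\end{equation}
If $D=\emptyset$, then $\int hy$ is conserved, and we call a state \emph{balanced} when it is zero. If $D\ne\emptyset$, every state is called balanced. The energy is $E=\int(hy^2+z^2/h)$.

\begin{theorem}\label{th:lin}
Given the graph with its lengths, $D$ and $\Lambda$, there are $M_0,C,\gamma>0$ with the following property. If \eqref{bounds} holds with any $\alpha>0$ and with $M\le M_0$, then every balanced solution of \eqref{lin} satisfies
\[
E(t)\le Ce^{-2r(t-s)}E(s)\quad(t\ge s),\qquad r=\gamma\min(\alpha,1/\alpha).
\]
\end{theorem}

The proof needs two lemmas. Let $V$ be the space of functions that are $H^1$ on each pipe, continuous at the nodes and zero on $D$. Let $W$ be the space of functions $\phi$ that are $H^1$ on each pipe and satisfy $\sum_en_{e\nu}\phi_e(\nu)=0$ for $\nu\notin D$. Thus $\int(\chi\phi)_x=0$ for $\chi\in V$ and $\phi\in W$. Let $\Pi$ be the orthogonal projection of $L^2$ onto the closed subspace $V_x=\{\chi_x:\chi\in V\}$.

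For a balanced state, the Poincar\'e inequality gives a unique $\varphi\in V_x$ such that $\int\varphi\chi_x=\int hy\chi$ for all $\chi\in V$. It satisfies $\varphi\in W$, $\varphi_x=-hy$ and $\|\varphi\|\le C\|y\|$. Put $X=\int z\varphi/h$, so that $|X|\le CE$.

\begin{lemma}\label{lem:id}
A balanced solution of \eqref{lin} satisfies, in the sense of distributions,
\begin{align}
&\dot E=2\int zf,\qquad (hy^2+z^2/h)_t+2(yz)_x=2zf\ \text{ on each pipe},\label{energy}\\
&\frac{d}{dt}\int hy\chi=\int z\chi_x\quad(\chi\in V),\qquad
\frac{d}{dt}\int\frac{z\phi}{h}=\int(y\phi_x+f\phi)\quad(\phi\in W),\label{weak}\\
&\varphi_t=\Pi z,\qquad \dot X=-\int hy^2+\int f\varphi+\int\frac{z\,\Pi z}{h}.\label{cross}
\end{align}
\end{lemma}
\textbf{Proof:} In the variables $(hy,z)$ the system has constant coefficients and the $L^2$ source $hf+h_xy$. Approximate this source and the initial state by smooth functions supported away from the nodes. For the resulting solutions, \eqref{energy} and \eqref{weak} follow by integration by parts. They pass to the limit by (W). The first identity in \eqref{weak} gives $\varphi_t=\Pi z$. The second one and the product rule give the formula for $\dot X$. \hfill$\Box$

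The second lemma is proved in Appendix \ref{app:log}. It assumes no constitutive law between the flux $j$ and the gradient $y_x$.

\begin{lemma}\label{lem:log}
Let $\Lambda^{-1}\le h(x)\le\Lambda$, let $y\in L^2(0,T;V)$ be balanced, and let $j\in L^2(0,T;L^2)$. Suppose that $\frac{d}{d\tau}\int hy\chi=\int j\chi_x$ for all $\chi\in V$, and that almost everywhere
\begin{equation}\label{structure}
2jy_x\le\Lambda^3y^2-y_x^2/\Lambda .
\end{equation}
Then $y\in C([0,T];L^2)$ and $\|y(\tau)\|^2\le Ce^{-\beta\tau}\|y(0)\|^2$, where $C,\beta>0$ depend only on $L$ and $\Lambda$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:lin} for large $\alpha$}
Put $\eps=1/\alpha$, $\tau=\eps t$, $j=z/\eps$ and $\hat a=\eps a\in[\Lambda^{-1},\Lambda]$. In this subsection all quantities are functions of $\tau$. We have $E=\int(hy^2+\eps^2j^2/h)$ and $by=f+\hat aj$. Squaring the last relation gives
\begin{equation}\label{point}
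2jf=\frac{b^2y^2-f^2}{\hat a}-\hat aj^2\le\Lambda^3y^2-\frac{f^2+j^2}{\Lambda}.
\end{equation}
Hence, by \eqref{energy},
\begin{equation}\label{growth}
\frac{dE}{d\tau}+\frac{\|f\|^2+\|j\|^2}{\Lambda}\le\Lambda^4E .
\end{equation}
With the constants of Lemma \ref{lem:log}, fix $T\ge1$ such that $e^{\Lambda^4}\Lambda^2Ce^{-\beta(T-1)}<1/4$. We claim that there is $\eps_0>0$ such that
\begin{equation}\label{claim}
E(T)\le E(0)/4\qquad\text{whenever }\eps\le\eps_0 .
\end{equation}
Iterating \eqref{claim}, and using \eqref{growth} between multiples of $T$, proves the theorem for $\alpha\ge\alpha_0:=1/\eps_0$.

Suppose that the claim is false. Then there are $\eps_n\to0$, coefficients satisfying \eqref{bounds}, and balanced solutions with $E_n(0)=1$ and $E_n(T)>1/4$. Double integrals below extend over the network and $0<\tau<T$.

\emph{Step 1: weak limits.} By \eqref{growth}, $E_n(\tau)\le e^{\Lambda^4\tau}$, and $y_n,j_n,f_n$ are bounded in $L^2$. Along a subsequence they converge weakly to $y,j,f$, and $h_n\to h$ uniformly. Also $\eps_nj_n\to0$ strongly. The limit $y$ is balanced, and \eqref{weak} gives
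\[
\frac{d}{d\tau}\int hy\chi=\int j\chi_x\quad(\chi\in V),\qquad
\int(y\phi_x+f\phi)=0\quad(\phi\in W).
\]
In the second identity, test functions supported inside a pipe give $y_x=f$. The remaining test functions then show that $y$ is continuous at the nodes and zero on $D$. So $y\in L^2(0,T;V)$.

\emph{Step 2: strong convergence of $y_n$.} We have $\partial_x\varphi_n=-h_ny_n$ and $\partial_\tau\varphi_n=\Pi j_n$. Hence $\varphi_n$ is bounded in $H^1$ on each rectangle $(0,\ell_e)\times(0,T)$. A subsequence converges strongly in $L^2$ to some $\varphi\in L^2(0,T;W)$ with $\varphi_x=-hy$. In the new variables \eqref{cross} reads
\[
\eps_n\frac{dX_n}{d\tau}=-\int h_ny_n^2+\int f_n\varphi_n+\eps_n^2\int\frac{j_n\Pi j_n}{h_n}.
\]
Since $X_n$ is bounded, integration gives
\[
\iint h_ny_n^2=\iint f_n\varphi_n+O(\eps_n)\longrightarrow\iint y_x\varphi=\iint hy^2 .
\]
Therefore $y_n\to y$ strongly in $L^2$.

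\emph{Step 3: the inequality \eqref{structure}.} Let $\psi\ge0$ be smooth with compact support in one of the rectangles. The local identity in \eqref{energy} and \eqref{point} give
\[
-\iint\Big(h_ny_n^2+\frac{\eps_n^2j_n^2}{h_n}\Big)\psi_\tau-2\iint y_nj_n\psi_x
\le\iint\psi\Big(\Lambda^3y_n^2-\frac{f_n^2}{\Lambda}\Big).
\]
By Step 2 and the weak lower semicontinuity of $\iint\psi f_n^2$,
\[
-\iint hy^2\psi_\tau-2\iint yj\psi_x\le\iint\psi\Big(\Lambda^3y^2-\frac{y_x^2}{\Lambda}\Big).
\]
Test the limit equation $hy_\tau+j_x=0$ with $2\psi y\in L^2(0,T;V)$; this is justified by mollifying in time. It shows that the left side equals $2\iint\psi jy_x$. As $\psi$ is arbitrary, \eqref{structure} holds.

\emph{Step 4: conclusion.} Lemma \ref{lem:log} applies to $y$. The bound $\int hy^2\le e^{\Lambda^4\tau}$ holds for almost all $\tau$, so $\|y(0)\|^2\le\Lambda$ by continuity. By \eqref{growth} and Steps 1 and 2,
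\[
E_n(T)\le e^{\Lambda^4}\int_{T-1}^TE_n\,d\tau\longrightarrow
e^{\Lambda^4}\int_{T-1}^T\!\int hy^2\le e^{\Lambda^4}\Lambda^2Ce^{-\beta(T-1)}<\frac14 .
\]
This contradiction proves \eqref{claim}.

\subsection{Proof of Theorem \ref{th:lin} for bounded $\alpha$}
Let $\alpha\le\alpha_0$ and return to the time $t$. Now $\|f\|\le\Lambda\alpha(\|z\|+M\|y\|)$. For small $M$, \eqref{energy}, \eqref{cross} and Young's inequality give
\[
\dot E\le-\frac{2\alpha}{\Lambda}\|z\|^2+2\Lambda\alpha M\|y\|\|z\|,\qquad
\dot X\le-\frac{\|y\|^2}{2\Lambda}+C_0\|z\|^2,
\]
with $C_0$ independent of $\alpha\le\alpha_0$. Fix $\theta>0$ so small that $\theta C_0\le1/\Lambda$ and $\theta\alpha_0|X|\le E/2$ for all balanced states. Then $G=E+\theta\alpha X$ lies between $E/2$ and $3E/2$, and
\[
\dot G\le-\alpha\Big(\frac{\|z\|^2}{\Lambda}+\frac{\theta\|y\|^2}{2\Lambda}-2\Lambda M\|y\|\|z\|\Big)\le-2\gamma\alpha G
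\]
if $M_0$ and $\gamma$ are small enough. This completes the proof. \hfill$\Box$

\section{Input--output characterisation}
We return to the nonlinear model. The symbol $\Delta$ denotes the difference of a quantity between two solutions.

\begin{theorem}\label{th:inc}
Given the graph, the lengths, the cross-sections, $D$ and $\kappa$, there are $M_0,C,\gamma>0$ with the following property. Assume {\rm(H)} with $M\le M_0$, and put $r=\gamma\min(\alpha,1/\alpha)$. Consider on $[0,t]$ either
\begin{itemize}
\item[(i)] any two solutions of the saturated model, or
\item[(ii)] a trajectory with values in $\cK$ and a trajectory with values in $\cK'$.
\end{itemize}
Then
\begin{equation}\label{main}
\|\Delta w(t)\|\le Ce^{-rt}\|\Delta w(0)\|
+C_1|\Delta m(t)|+C_1\Big(\int_0^te^{-r(t-s)}|\Delta u(s)|^2ds\Big)^{1/2}.
\end{equation}
The constant $C_1$ may depend on all parameters of the model, but not on $t$ or on the solutions.
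\end{theorem}
\textbf{Proof:} By Appendix \ref{app:change}, $\Delta w$ is equivalent in norm to a solution $\xi=(y,z)$ of \eqref{lin} whose node data are linear in $\Delta u$, and $\int hy=\Delta m$. Let $\Phi(t,s)$ be the evolution operator of this linear system with zero node data. By Theorem \ref{th:lin}, its norm on balanced states is at most $Ce^{-r(t-s)}$. Below, $C_1$ may change from line to line.

Put $t_k=\max(t-k,0)$ and $g_k=\|\Delta u\|_{L^2(t_{k+1},t_k)}$. By (W),
\[
\|\xi(t_k)-\Phi(t_k,t_{k+1})\xi(t_{k+1})\|\le C_1g_k .
\]
Let $\xi^0=\xi-(\Delta m/\!\int h,\,0)$ if $D=\emptyset$, and $\xi^0=\xi$ otherwise. Then $\xi^0$ is balanced, and so is $\zeta_k=\xi^0(t_k)-\Phi(t_k,t_{k+1})\xi^0(t_{k+1})$. Integrating \eqref{integrator} backwards from $t$ bounds $\Delta m(t_k)$ and $\Delta m(t_{k+1})$, and gives
\[
\|\zeta_k\|\le C_1\Big(|\Delta m(t)|+\sum_{i\le k}g_i\Big).
\]
Since $\xi^0(t)=\Phi(t,0)\xi^0(0)+\sum_{0\le k<t}\Phi(t,t_k)\zeta_k$, it follows that
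\[
\|\xi^0(t)\|\le Ce^{-rt}\|\xi(0)\|+C_1\Big(|\Delta m(t)|+\sum_ie^{-ri}g_i\Big).
\]
Finally $\sum e^{-ri}g_i\le C_1(\sum e^{-ri}g_i^2)^{1/2}$, which yields \eqref{main}. \hfill$\Box$

\begin{remark}\rm
In the notation of \cite{source}, the nonzero poles of the linearised pipe are $-\alpha\pm\sqrt{\alpha^2-(k\pi/T_d)^2}$. For fixed $T_d$, the slowest decay rate has order $\min(\alpha,1/\alpha)$. Theorem \ref{th:inc} gives the same order for the nonlinear network.
\end{remark}

From here to the end of Section \ref{sec:approx} we assume (H) and $M\le M_0$. For an input on the real line, let $u^t(s)=u(t+s)$, $s\le0$, be its history at time $t$. For a history $v$ put
\[
|v|_r^2=\int_{-\infty}^0e^{rs}|v(s)|^2ds .
\]

\begin{theorem}\label{th:cascade}
Assume {\rm(H)} and $M\le M_0$. There is a map $\cN$, from pairs of a real number and a bounded history to $L^2$ states, such that
\begin{equation}\label{fading}
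\|\cN(m,v)-\cN(\tilde m,\tilde v)\|\le C_1\big(|m-\tilde m|+|v-\tilde v|_r\big).
\end{equation}
Every trajectory with values in $\cK$ for $t\ge0$ satisfies
\begin{equation}\label{cascade}
\|w(t)-\cN(m(t),u^t)\|\le Ce^{-rt}\|w(0)-\cN(m(0),u^0)\|,
\end{equation}
for any bounded extension of its input to negative times.
\end{theorem}
\textbf{Proof:} Take a bounded input on the real line and a value $m(0)$, and define $m(t)$ by \eqref{integrator}. For $s\ge0$, let $w_s$ solve the saturated model on $[-s,\infty)$ with $w_s(-s)=(m(-s)/\!\int A,\,0)$. If $D\ne\emptyset$, start from zero.

For $s\le s'\le s+1$, (W) gives $\|w_{s'}(-s)-w_s(-s)\|=O(1+s)$. The two solutions have the same input, and the same linepack if $D=\emptyset$. So by \eqref{main},
\[
\|w_{s'}(t)-w_s(t)\|=O\big((1+s)e^{-r(t+s)}\big).
\]
Hence $w_s$ converges as $s\to\infty$, locally uniformly in $t$, to a solution $w_\infty$ of the saturated model. Define $\cN(m(0),u^0)=w_\infty(0)$. The construction commutes with time shifts, so $w_\infty(t)=\cN(m(t),u^t)$.

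To obtain \eqref{fading}, apply \eqref{main} on $[-s,0]$ to the solutions $w_s$ built from the two sets of data, and let $s\to\infty$. To obtain \eqref{cascade}, apply it to $w$ and $w_\infty$. \hfill$\Box$

For $D=\emptyset$ this is the cascade we were looking for: the integrator \eqref{integrator} feeds the fading memory block $\cN$.

\begin{corollary}
A trajectory that stays in $\cK$ for $t\ge0$ and has a $T$-periodic input converges at rate $r$ to a $T$-periodic trajectory in $\cK$. The latter is the only one in $\cK$ with that input and initial linepack. For a constant input it is a steady state.
\end{corollary}
\textbf{Proof:} Extend $u$ periodically. If $D=\emptyset$, then $m$ is bounded and has a periodic derivative, so it is periodic. Hence $w_\infty(t)=\cN(m(t),u^t)$ is periodic. By \eqref{cascade}, $w(t+kT)\to w_\infty(t)$. So $w_\infty$ has values in $\cK$ and solves \eqref{model}. Uniqueness also follows from \eqref{cascade}. A constant input has every period. \hfill$\Box$

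Next consider leak detection. Suppose that the true trajectory stays in $\cK$, and that pressure and injection are both measured at one node $\nu_0$. At every other node the true injection is the metered one minus an unknown leak $g_\nu(t)$. Run the saturated model with $D=\{\nu_0\}$, the measured data and an arbitrary $L^2$ initial state. Let $R(t)$ be the measured injection at $\nu_0$ minus the simulated one.

\begin{corollary}
There is a constant $C_2$, independent of the loads and the leaks, such that for all $t>s\ge0$
\[
\Big|\int_s^t\Big(R-\sum_\nu g_\nu\Big)dt'\Big|\le C_2\big(e^{-rs}\|\Delta w(0)\|+\|g\|_\infty\big).
\]
\end{corollary}
\textbf{Proof:} By mass balance, the integral is the change of $\int A\,\Delta p$ between $s$ and $t$. Apply \eqref{main} with $D=\{\nu_0\}$ and $|\Delta u|=|g|$. \hfill$\Box$

Thus the average of $R$ over a long window recovers the average total leak, however small the leak and however fast the loads vary.

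\section{Approximated input--output models}\label{sec:approx}
The compact model of \cite{source} uses an integrator and delays. The same components, followed by a static map, suffice for the nonlinear network.

\begin{theorem}
Assume {\rm(H)} and $M\le M_0$. For $n\ge1$ define the delays $T_k=-(4/r)\log(1-k/n)$, $0\le k<n$. There is a Lipschitz map $\Psi_n$ of finitely many real variables with the following property. Let a trajectory stay in $\cK$, let its input have Lipschitz constant $B$, and put $u(t)=u(0)$ for $t<0$. Then for all $t\ge0$
\[
\big\|w(t)-\Psi_n\big(m(t),u(t-T_0),\dots,u(t-T_{n-1})\big)\big\|
\le C_3e^{-rt}+\frac{6C_1B}{r^{3/2}\,n},
\]
where $C_3$ does not depend on $n$, $B$ or the trajectory.
\end{theorem}
\textbf{Proof:} Put $T_n=\infty$. Define $\Psi_n(m,v_0,\dots,v_{n-1})=\cN(m,v)$, where $v(-s)=v_k$ for $T_k\le s<T_{k+1}$. This map is Lipschitz by \eqref{fading}. For such $s$ we have $e^{-rT_k/4}-e^{-rs/4}\le1/n$, and therefore $s-T_k\le4e^{rs/4}/(rn)$. With $v_k=u(t-T_k)$ this gives
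\[
|u^t-v|_r^2\le\frac{16B^2}{r^2n^2}\int_0^\infty e^{-rs/2}ds=\frac{32B^2}{r^3n^2}.
\]
Now combine \eqref{fading} and \eqref{cascade}. The norm on the right of \eqref{cascade} is bounded uniformly, because $\cK$ bounds the state, the linepack and the input. \hfill$\Box$

\section{Case study}
\subsection{A uniform pipe}
For the single pipe of \cite{source}, the initial state is forgotten at an explicit rate in any subsonic, non-stagnant flow. The proof combines the monotone structure of two-velocity relaxation systems \cite{Nat} with Doeblin's argument for Markov chains.

\begin{theorem}
Consider two trajectories on one pipe of length $\ell$ and friction coefficient $\lambda$, with the same end flows and the same linepack. Suppose that both satisfy $0<v_0\le q/p\le v_1\le1$. Put $k_0=\lambda(v_0-v_0^2/2)$ and $k_1=\lambda(v_1+v_1^2/2)$. Then $N=\int(|\Delta p+\Delta q|+|\Delta p-\Delta q|)$ satisfies
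\[
N(t+\ell)\le\big(1-k_0\ell e^{-k_1\ell}\big)N(t).
\]
\end{theorem}
\textbf{Proof:} On the segment joining the two states, $v=q/p$ stays in $[v_0,v_1]$. Let $k_\pm\in[k_0,k_1]$ be the mean of $\lambda(v\mp v^2/2)$ over this segment. The functions $U_\pm=\Delta p\pm\Delta q$ agree at both ends of the pipe and satisfy
\[
(\partial_t\pm\partial_x)U_\pm=\mp(k_+U_+-k_-U_-).
\]
Put $U(\pm x)=U_\pm(x)$ and $k(\pm x)=k_\pm(x)$ for $0<x<\ell$. On the circle of length $2\ell$,
\[
U_t+U_x+k_1U=(k_1-k)U+(kU)(-x,t).
\]
This linear equation preserves positivity and $\int U$. For a nonnegative initial value $U_0$, Duhamel's formula gives first $U(x,s)\ge e^{-k_1s}U_0(x-s)$, and then
\[
U(x,\ell)\ge k_0e^{-k_1\ell}\int_0^\ell U_0(\ell-x-2s)\,ds=\frac{k_0}{2}e^{-k_1\ell}\int U_0 .
\]
Our initial value has mean zero, so its positive and negative parts have equal mass. Their images have the same constant lower bound, which cancels in the difference. This gives the stated factor. \hfill$\Box$

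The pipe studied in \cite{source} has $\lambda\ell\approx174$, a nominal Mach number of about $0.0068$, and a crossing time of about $117$ s. If the Mach number stays in $[0.0034,0.0137]$, then $k_0\ell e^{-k_1\ell}>0.05$. An error in the initial state that leaves the linepack unchanged is then at least halved every $28$ minutes.

\subsection{A change of diameter}
On a network, some restriction on the Mach number is necessary. A periodic through-flow modulates the storage capacity of a wide pipe, and this can excite the gas column in a narrow pipe by parametric resonance.

\begin{theorem}\label{th:hill}
For every $v_*>0$ there is a line of two pipes, with $\lambda_e=1$ and no compressor, that has a time-periodic trajectory with the following properties. Its Mach number is bounded away from zero and is at most $v_*$. Its linearisation has a Floquet multiplier smaller than $-1$. No estimate $\|\Delta w(t)\|\le C\|\Delta w(0)\|$ with $C$ independent of $t$ holds for nearby trajectories with the same input.
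\end{theorem}
\textbf{Proof:} \emph{Step 1: the trajectory.} The pipes are $(0,1)$ with area $1$ and $(1,2)$ with area $\rho^2$. The pressure is prescribed at $x=2$, and the injections at $x=0$ and $x=1$. Fix a small $v>0$. For $i=1,2$ put
\[
v_1=v,\quad v_2=2v,\quad p_i(x)=\sqrt{1+2v_i^2(1-x)},\quad
\Gamma_i=\int_0^1\frac{dx}{p_i},\quad t_i=\frac{\pi\sqrt{\Gamma_i}}{2\rho}.
\]
The pairs $(p_i,v_i)$ are steady states of the first pipe, and $\Gamma_1>\Gamma_2$.

At $x=1$ prescribe $p=1$, and let $q$ alternate periodically between $v_1$, held for time $t_1$, and $v_2$, held for time $t_2$. Solve \eqref{model} from $x=1$ to $x=0$, with $x$ as the evolution variable. The invariants change by $O(v^2)$ along characteristics. So for small $v$ the solution exists, with $v/2\le q\le3v$ and $p=1+O(v)$. It is periodic, and it equals one of the steady states except within time $1$ of a switch. For small $\rho$ the transitions do not depend on $\rho$. For now let the second pipe be at rest with $p=1$. Define the inputs by \eqref{nodes}.

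Write the linearised perturbation as $(y,z)$ in the first pipe and $\rho^{-1}(Y,Z)$ in the second. Then $Y_t+Z_x=Z_t+Y_x=0$, and
\begin{equation}\label{couple}
z(0)=0,\qquad z(1)=\rho Z(1),\qquad Y(1)=\rho y(1),\qquad Y(2)=0 .
\end{equation}
Put $m=\int_0^1y$, $J=\int_1^2Z$, and $E_i=\int_0^1p_i(y^2+z^2)+\int_1^2(Y^2+Z^2)$. Let $\cF$ be the subspace $m=J=0$. Its $E_i$-orthogonal complement $\cS_i$ consists of the states $(m/(\Gamma_ip_i),0,0,J)$, on which $E_i=m^2/\Gamma_i+J^2$.

Around each switch take a window of fixed length $T_*>2$, starting one time unit before the switch. A period consists of two windows and two steady phases of lengths $t_i-T_*$.

\emph{Step 2: the steady phases.} In phase $i$ we have $y_t+z_x=0$ and $p_iz_t+(p_iy)_x=-2v_iz$. Hence $\dot E_i=-4v_i\int_0^1z^2$, and the evolution $S_i$ over the phase is a contraction for $E_i$.

Look for a solution proportional to $e^{st}$, with $(y,z)=(1/p_i(0),0)$ at $x=0$. It is analytic in $s$, with $y(1)=1+O(s)$ and $z(1)=-\Gamma_is+O(s^2)$. The second pipe gives $Z(1)=Y(1)\coth s$. So \eqref{couple} becomes $\Gamma_is^2(1+O(s))=-\rho^2$. This equation has a root $s=\mathrm{i}\rho/\sqrt{\Gamma_i}+O(\rho^2)$, where $\mathrm{i}^2=-1$.

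As $\rho\to0$, the eigenfunction tends to $(1/p_i,0,0,-\mathrm{i}\sqrt{\Gamma_i})$, and $e^{s(t_i-T_*)}\to\mathrm{i}$. Taking real and imaginary parts, we see that $S_i$ converges on $\cS_i$ to the isometry
\[
R_i(m,J)=\big(-\sqrt{\Gamma_i}\,J,\ m/\sqrt{\Gamma_i}\big).
\]
For unit vectors $\xi\in\cS_i$ and $\zeta\in\cF$, we have $E_i(S_i(\xi+\sigma\zeta))\le1+\sigma^2$ for all real $\sigma$. Since $E_i(S_i\xi)\to1$, the inner product of $S_i\xi$ and $S_i\zeta$ tends to zero, uniformly in $\xi$ and $\zeta$. Thus $S_i=R_i\oplus K_i+o(1)$ in operator norm, where $K_i$ is a contraction of $\cF$ that may depend on $\rho$.

\emph{Step 3: the windows.} Solved for the outgoing invariants, \eqref{couple} has coefficients that are continuous at $\rho=0$. By (W), the evolution over a window is therefore norm continuous there.

At $\rho=0$ the pipes decouple, $m$ and $J$ are conserved, and the second pipe evolves isometrically. After the transition to state $i$, the perturbation in the first pipe tends exponentially to $(m/(\Gamma_ip_i),0)$. This is Theorem \ref{th:lin} for one closed pipe, with $h=1$, $\alpha=M=v$ and $\Lambda=4$. So, up to an error that is small for large $T_*$, the window maps one space $\cS_i$ to the other and preserves $(m,J)$. Up to the same error, on $\cF$ it deletes the first pipe's component and preserves the norm of the second.

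\emph{Step 4: the monodromy.} Choose $T_*$ large and then $\rho$ small. On $\cS_1\oplus\cF$ the monodromy operator is then as close in norm as we wish to
\[
R_2R_1\oplus K=\operatorname{diag}\big(-\sqrt{\Gamma_2/\Gamma_1},\,-\sqrt{\Gamma_1/\Gamma_2}\big)\oplus K,\qquad\|K\|\le1 .
\]
On a small circle about $-\sqrt{\Gamma_1/\Gamma_2}<-1$, the resolvent of this operator is bounded independently of $K$. So the monodromy has exactly one eigenvalue inside the circle, and it is real. Now replace the rest state in the second pipe by a small positive steady flow with $p(1)=1$. The monodromy changes little in norm, so the eigenvalue persists.

Finally, perturb the initial state by $\sigma\xi$ with $\xi$ bounded, and let $\sigma\to0$. The friction term is smooth near the trajectory. By (W) in $L^\infty$, $\Delta w/\sigma$ converges to the linearised solution on each bounded time interval. A uniform estimate would therefore bound all powers of the monodromy on a dense subspace, hence everywhere. This is impossible. \hfill$\Box$

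\begin{remark}\rm
Reflect the line about $x=2$ and take perturbations with odd pressure. This gives an example with $D=\emptyset$ and $\Delta m=0$. After scaling, these trajectories satisfy (H) for some $\kappa$ and arbitrarily small $M$. So no threshold $M_0$ in Theorem \ref{th:inc} can serve for all networks and all $\kappa$.
\end{remark}

\appendix
\section{Change of variables for the difference of two solutions}\label{app:change}
We first construct a weight that absorbs the compressors. Let $(p^*,q^*)$ be the trajectory in (H), and let $\omega_T(x)$ be the mean of $p^*(x,\cdot)$ over $[0,T]$. Averaging the momentum equation gives
\[
\lambda M^2/\kappa^3-M/T\le-\partial_x\omega_T\le\kappa\lambda M^2+M/T .
\]
Along a sequence $T\to\infty$, $\omega_T$ converges uniformly to a function $\omega$ with
\[
1\le\omega\le\kappa,\qquad \alpha M/\kappa^3\le-\omega_x\le\kappa\alpha M,\qquad
\omega_e(\nu)=\mu_{e\nu}\omega_\nu
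\]
for some numbers $\omega_\nu>0$. Integrating over a pipe shows that
\begin{equation}\label{drop}
\alpha M\le\kappa^4/\ell_e .
\end{equation}

In both cases of Theorem \ref{th:inc}, the difference of the friction terms has the form $F_1\Delta q+F_2\Delta p$, with
\begin{equation}\label{secant}
\alpha/(2\kappa^2)\le F_1\le2\kappa\alpha,\qquad |F_2|\le\kappa\alpha M .
\end{equation}
In case (i), the partial derivatives of \eqref{sat} obey these bounds. In case (ii), with $(p,q)\in\cK$ and $(\tilde p,\tilde q)\in\cK'$, take
\[
F_1=\frac{\lambda_e}{\tilde p}\,\frac{q|q|-\tilde q|\tilde q|}{q-\tilde q},\qquad
F_2=-\frac{\lambda_eq^2}{p\tilde p}.
\]
The difference quotient, read as $2q$ when $\tilde q=q$, lies between $q/2$ and $2M$.

Now put $y=\Delta p/\omega$, $z=A\,\Delta q$ and $h=A\omega$. Then \eqref{lin} holds with $a=F_1/h$ and $b=-F_2-\omega_x/\omega$. At the nodes, $y_e(\nu)=\Delta p_\nu/\omega_\nu$ and $\sum_en_{e\nu}z_e(\nu)=\Delta d_\nu$. By \eqref{drop} and \eqref{secant}, the bounds \eqref{bounds} hold with $\Lambda$ depending only on the lengths, the cross-sections and $\kappa$.

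\section{Decay from a pointwise inequality}\label{app:log}
\textbf{Proof of Lemma \ref{lem:log}:} Since $y\in L^2(0,T;V)$ and $hy_\tau\in L^2(0,T;V')$, we have $y\in C([0,T];L^2)$. Let $\eta$ be a convex $C^2$ function with $\eta'(0)=0$ and $\eta''$ bounded. Mollification in time justifies the test function $\eta'(y)$. With \eqref{structure} it gives
\begin{equation}\label{entropy}
\frac{d}{d\tau}\int h\eta(y)=\int\eta''(y)\,jy_x\le\frac12\int\eta''(y)\Big(\Lambda^3y^2-\frac{y_x^2}{\Lambda}\Big).
\end{equation}
For almost every $\tau$, the function $y(\tau)$ is continuous on the connected network. It has a zero, because it is balanced. We shall use that $\|g\|_\infty^2\le L\|g_x\|^2$ for every $g\in V$ that has a zero.

\emph{Step 1: decay of $N=\int h|y|$.} For $\delta>0$ take
\[
\eta_\delta(y)=|y|-\delta\log(1+|y|/\delta),\qquad \eta_\delta''(y)=\frac{\delta}{(\delta+|y|)^2}.
\]
Then $\eta_\delta''(y)y^2\le\delta$, and $\eta_\delta''(y)y_x^2=\delta g_x^2$ with $g=\log(1+|y|/\delta)$. So \eqref{entropy} gives
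\begin{equation}\label{logineq}
\frac{d}{d\tau}\int h\eta_\delta(y)\le\frac{\delta}{2}\Big(\Lambda^3L-\frac{\log^2(1+\|y\|_\infty/\delta)}{\Lambda L}\Big).
\end{equation}
Dropping the negative term and letting $\delta\to0$ shows that $N$ is nonincreasing.

Suppose that $T\ge1$, $N(0)=1$ and $N(1)\ge1/2$. Then $\|y\|_\infty\ge1/(2\Lambda L)$ on $[0,1]$. At $\tau=1$, Jensen's inequality and $\int|y|\le\Lambda$ give
\[
\int h\log(1+|y|/\delta)\le\Lambda L\log\Big(1+\frac{\Lambda}{L\delta}\Big).
\]
Integrating \eqref{logineq} over $[0,1]$ and using $\eta_\delta(y)\le|y|$ at $\tau=0$, we obtain
\[
N(1)\le1+\delta\Big[\Lambda L\log\Big(1+\frac{\Lambda}{L\delta}\Big)+\frac{\Lambda^3L}{2}
-\frac{1}{2\Lambda L}\log^2\Big(1+\frac{1}{2\Lambda L\delta}\Big)\Big].
\]
The squared logarithm dominates, so the bracket tends to $-\infty$ as $\delta\to0$. Fix $\delta\le1/2$, depending only on $L$ and $\Lambda$, such that the bracket is at most $-1$. Then $N(1)\le1-\delta$, and this also holds if $N(1)<1/2$. The hypotheses are invariant under time shifts and under multiplication of $(y,j)$ by a constant. Hence
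\[
N(\tau)\le(1-\delta)^{\lfloor\tau\rfloor}N(0).
\]

\emph{Step 2: decay of $Y=\int hy^2$.} Take $\eta(y)=y^2$ in \eqref{entropy}. We have $\|y\|^2\le\Lambda N\|y\|_\infty$ and $Y\le\Lambda L\|y\|_\infty^2$. By Young's inequality,
\[
\frac{dY}{d\tau}\le\Lambda^4N\|y\|_\infty-\frac{\|y\|_\infty^2}{\Lambda L}
\le\frac{\Lambda^9L}{2}N^2-\frac{Y}{2\Lambda^2L^2}.
\]
Since $N(0)^2\le\Lambda L\,Y(0)$, Step 1 and Gronwall's inequality complete the proof. \hfill$\Box$

\end{document}
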